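\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[textwidth=16cm, textheight=24cm, marginratio=1:1]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Ann}{Ann}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\ord}{ord}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\aSR}{\widetilde{SR}}
\newcommand{\aQ}{\widetilde{Q}}
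\newcommand{\aR}{\widetilde{R}}
\newcommand{\unit}[1]{\langle #1\rangle}
\newcommand{\cube}[1]{\K^{#1}\otimes\K^{#1}\otimes\K^{#1}}

\title{Sharp Irreversibility Bounds for Modules\\ and Tensors of Minimal Border Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Irreversibility limits the bounds on the matrix multiplication exponent that a given starting tensor can prove. We determine its minimum on structure tensors of non-semisimple modules of degree $n\geq 2$ in $n-1$ variables, over an algebraically closed field of any characteristic. The minimum is $\log n/\log(n-2+3\cdot 2^{-2/3})$. More precisely, if a module has exactly $k$ local summands of degree one, then its structure tensor has asymptotic slice rank at most $k+3\cdot 2^{-5/3}(n-k)$, and this value is attained whenever $n-k$ is even. We prove the same bound for concise $n\times n\times n$ tensors of border rank $n$, with no genericity assumption, where now $k$ is the size of the largest diagonal direct summand. This sharpens and extends results of Wojtala.
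\end{abstract}

\section{Introduction}
\label{section-introduction}

Since Strassen \cite{Str69} showed that the matrix multiplication exponent satisfies $\omega<3$, a main goal of algebraic complexity theory has been to decide whether $\omega=2$. For over thirty years the best bounds came from powers of the Coppersmith--Winograd tensors \cite{CW}. Recently the bound $\omega\leq 9/4$ was obtained from polynomial multiplication tensors of growing size, over $\mathbb{C}$ in \cite{OpenAI} and over every field in \cite{ABZ}.

Barrier results describe how much a single starting tensor $t$ can give \cite{Alman,CVZ}. Christandl, Vrana and Zuiddam proved that every bound on $\omega$ obtained by arbitrary restrictions from powers of $t$ is at least $2i(t)$, where $i(t)\geq 1$ is the irreversibility of $t$. Bl\"aser and Lysikov \cite{BL} showed that structure tensors of non-semisimple complex algebras have $i(t)>1$. Wojtala \cite{Woj} passed from algebras to modules over a polynomial ring, in any characteristic. His main theorem says that non-semisimple modules of bounded degree cannot prove $\omega=2$. He deduced the same for non-diagonal $1_{V_1}$-generic tensors of minimal border rank and bounded size. He also asked whether a concise tensor of minimal border rank and larger rank can be stable.

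These results leave the size of the barrier undetermined, and they do not cover the minimal border rank tensors that are generic in no direction. Such tensors exist from size five on \cite{JLP}. In this paper we settle both points. We work over an algebraically closed field $\K$ of any characteristic. We write $\aSR$ for the asymptotic slice rank and $\aQ\leq\aSR$ for the asymptotic subrank, and we put
\[
\kappa=\frac{3}{2^{5/3}}=0.9449\ldots,\qquad \gamma=2-2\kappa=0.1101\ldots
\]
Our main result is the following.

\begin{theorem}
\label{thm-modules}
Let $M$ be a $\K[x_1,\ldots,x_{n-1}]$-module of degree $n$ with exactly $k$ local summands of degree one, and let $\sigma_M$ be its structure tensor. Then
\[
\aSR(\sigma_M)\leq k+\kappa(n-k).
\]
For every $0\leq k\leq n$ with $n-k$ even there is such a module with $\aQ(\sigma_M)=k+\kappa(n-k)$.
\end{theorem}

So every dimension lying in a local summand of degree at least two loses a fixed fraction of its value. For example, a local module of degree $n\geq 2$ has $\aSR(\sigma_M)<0.945\,n$, whatever its Hilbert function.

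The same inequality holds for border decompositions of arbitrary tensors. There the loss comes from the rank one terms that diverge.

\begin{theorem}
\label{thm-border}
If a tensor $t$ has a border decomposition with $k$ bounded terms and $m$ diverging terms, then $\aSR(t)\leq k+\kappa m$. In particular, let $t\in\cube{n}$ be concise of border rank $n$, and let $\unit{k}$ be the largest unit tensor that is a direct summand of $t$. Then $\aSR(t)\leq k+\kappa(n-k)$.
\end{theorem}

Together the two theorems give the exact minimum of irreversibility. Below, $W$ is the structure tensor of the algebra $\K[x]/(x^2)$.

\begin{corollary}
\label{cor-barrier}
Let $n\geq 2$ and let $t\in\cube{n}$ be either
\begin{enumerate}
\item[(a)] the structure tensor of a non-semisimple $\K[x_1,\ldots,x_{n-1}]$-module of degree $n$, or
\item[(b)] a tensor of border rank $n$ and rank larger than $n$, with at least one flattening of rank $n$.
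\end{enumerate}
Then
\[
\aSR(t)\leq n-\gamma\qquad\text{and}\qquad i(t)\geq\frac{\log n}{\log(n-\gamma)}.
\]
In each inequality, equality holds if and only if $t\simeq\unit{n-2}\oplus W$, and this tensor belongs to both classes. Every bound on $\omega$ obtained by arbitrary restrictions from powers of $t$ exceeds $2+0.22/(n\ln n)$.
\end{corollary}

Case (a) is the sharp form of \cite[Theorem 1]{Woj}. For the extremal module, the explicit estimate \cite[Corollary 18]{Woj} exceeds one by a quantity of order $1/(n^4\log n)$, while the true order is $1/(n\log n)$. Case (b) removes the genericity assumption from \cite[Corollary 2]{Woj}. What is optimal here is the value of the irreversibility; we do not claim that the resulting bound on $\omega$ is achieved. The equality case also shows that no irreversibility barrier above $2$ holds for these classes uniformly in $n$.

We also answer \cite[Question 3]{Woj} in the negative, and the answer has a version for larger border rank.

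\begin{corollary}
\label{cor-stable}
If $t\in\cube{n}$ is not unstable, then every border decomposition of $t$ of length $r$ has at most $4(r-n)$ diverging terms. In particular, every tensor in $\cube{n}$ of border rank $n$ and rank larger than $n$ is unstable.
\end{corollary}

Over $\mathbb{C}$ the last sentence can also be read off from the polystability of the unit tensor; see B\"urgisser and Ikenmeyer \cite{BI}. That argument gives no value for the gap. The constant $2\kappa$ is Strassen's value of $\aQ(W)$ \cite{Str91}, and it is known to be the smallest asymptotic subrank above one \cite{CGZ23}. Corollary \ref{cor-barrier} shows that $W$ governs the gap below $n$ as well. Asymptotic and border subranks of particular families of algebras are computed in \cite{Str91,CGZ26}, and the structure of minimal border rank tensors is studied in \cite{JLP,JJ}.

As in \cite{BL,Woj}, we bound slice rank by placing weights on the support. The new point is the choice of weights. They lie in $[0,1]$, and outside the diagonal part they average at least $1/2$. For a module we do not use powers of the radical. We start from a largest pair of ideals with zero product, and refine it by the Jordan blocks of one nilpotent element. The size of this pair is controlled by extending a rank bound of Luo, Song and Zeng \cite{LSZ} to non-commutative rank. For a border decomposition we measure vanishing along each term relative to the order of the pole of that term.

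For modules with large local summands we do not know the best bound.

\begin{question}
Let $M$ be a local $\K[x_1,\ldots,x_{n-1}]$-module of degree $n$. Is $\aSR(\sigma_M)$ at most the asymptotic subrank of the algebra $\K[x]/(x^n)$?
\end{question}

\section{Definitions}
\label{section-definitions}

Vector spaces carrying tensors are finite-dimensional over $\K$. We view $t\in V_1\otimes V_2\otimes V_3$ as a trilinear form on $X_1\times X_2\times X_3$, where $X_i=V_i^*$. We write $t\leq t'$ if $t$ is a \emph{restriction} of $t'$, that is, $t=t'\circ(\phi_1\times\phi_2\times\phi_3)$ for linear maps $\phi_i\colon X_i\to X_i'$. The \emph{flattenings} of $t$ are the three maps $X_i\to V_j\otimes V_l$, and $N(t)$ is the largest of their ranks. The tensor is \emph{concise} if all three are injective. Dividing by their kernels gives a concise tensor $t_0$ with $t\leq t_0\leq t$. The tensor is \emph{unstable} if $0$ lies in the closure of its $SL(V_1)\times SL(V_2)\times SL(V_3)$-orbit.

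The unit tensor is $\unit{r}=\sum_{j=1}^r e_j\otimes e_j\otimes e_j$. The rank $R(t)$ is the least $r$ with $t\leq\unit{r}$, and the subrank $Q(t)$ is the largest $r$ with $\unit{r}\leq t$. The slice rank $SR(t)$ is the least number of tensors with sum $t$, each having a flattening of rank one. For $F=R,Q,SR$ we put $\widetilde F(t)=\limsup_\ell F(t^{\otimes\ell})^{1/\ell}$; for $R$ and $Q$ this is a limit. We have $\aQ(t)\leq\aSR(t)$ \cite{TS}, and $\aSR(t)$ is at most the rank of every flattening.

The \emph{irreversibility} of a tensor $t$ of rank at least two is
\[
i(t)=\frac{\log\aR(t)}{\log\aQ(t)},
\]
taken to be infinite if $\aQ(t)=1$. If $t^{\otimes\ell}$ restricts to the tensor of $q\times q$ matrix multiplication with $q\geq2$, then $\omega\leq\ell\log\aR(t)/\log q$. These are the \emph{bounds obtained by arbitrary restrictions from powers of $t$}. Each of them is at least $2i(t)$ \cite[Theorem 3.1]{CVZ}.

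A \emph{border decomposition} of $t$ of length $r$ is an identity
\begin{equation}
\label{eq-border}
\sum_{j=1}^r\eps^{-d_j}\,v_{1j}\otimes v_{2j}\otimes v_{3j}=t+O(\eps),
\end{equation}
where $d_j\in\mathbb{Z}$ and the vectors $v_{ij}\in V_i[[\eps]]$ have non-zero constant terms. The $j$-th term is \emph{diverging} if $d_j>0$, and \emph{bounded} otherwise. The border rank $\underline{R}(t)$ is the least length of a border decomposition. This agrees with the definition by Zariski closure, and $N(t)\leq\aR(t)\leq\underline{R}(t)$; see \cite[Chapters 15 and 20]{BCS}.

Let $S=\K[x_1,\ldots,x_{n-1}]$, and let $S_{\leq1}$ be the space of polynomials of degree at most one. Let $M$ be an $S$-module of \emph{degree} $\dim_\K M=n$. Following \cite{Woj}, its \emph{structure tensor} is
\[
\sigma_M\colon S_{\leq1}\times M\times M^*\to\K,\qquad (s,v,\xi)\mapsto\xi(sv).
\]
Since $1$ acts as the identity, $N(\sigma_M)=n$. The finite-dimensional algebra $S/\Ann(M)$ is a product of local algebras $A_j$. Accordingly $M=\bigoplus_jM_j$, where $M_j$ is a faithful $A_j$-module. We call the $M_j$ the \emph{local summands} of $M$, and we call $M$ \emph{local} if there is only one. If all of them have degree one, then $M$ is semisimple.

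A \emph{weighting} of $t$ consists of bases $B_i$ of $X_i$ and weights $u(b)\in[0,1]$ of the basis vectors, such that
\[
t(b_1,b_2,b_3)\neq0\quad\Longrightarrow\quad u(b_1)+u(b_2)+u(b_3)\leq1 .
\]
Its \emph{cost} is the sum of $1-u(b)$ over all three bases. Costs add under direct sums. A weighting is a real-valued subtight numbering in the sense of \cite{BL}, with values confined to $[0,1]$. A similar linear program defines the $G$-stable rank \cite{Derksen}.

It is often easier to give a weighting by filtrations. A \emph{filtration} of $X$ is a decreasing family of subspaces $X^a$, $a\in[0,1]$, with $X^0=X$ and $X^a=\bigcap_{c<a}X^c$ for $a>0$. It is a finite chain, so $X$ has a basis containing a basis of each $X^a$. Give a vector $b$ of this basis the weight $u(b)=\max\{a: b\in X^a\}$. Then $X^a$ is spanned by the basis vectors of weight at least $a$, and
\begin{equation}
\label{eq-integral}
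\sum_b\bigl(1-u(b)\bigr)=\int_0^1\codim X^a\,da .
\end{equation}
Conversely, every weighted basis defines a filtration. Three filtrations give a weighting exactly when $t$ vanishes on $X_1^{a_1}\times X_2^{a_2}\times X_3^{a_3}$ for all $a_1+a_2+a_3>1$.

\begin{example}
\label{example-W}
We always give all basis vectors of $\unit{k}$ the weight $1/3$. The cost is $2k$. The tensor
\[
W=e_1\otimes e_0\otimes e_0+e_0\otimes e_1\otimes e_0+e_0\otimes e_0\otimes e_1
\]
has the weighting $u(e_0^*)=0$, $u(e_1^*)=1$, of cost $3$. It has the border decomposition $\eps^{-1}(e_0+\eps e_1)^{\otimes3}-\eps^{-1}e_0^{\otimes3}$ with two diverging terms. So the cost is $2$ per dimension for unit tensors and $3/2$ per dimension for $W$.
\end{example}

Finally, for a finite-dimensional commutative unital algebra $A$ we put
\[
\rho(A)=\min\{\codim J+\codim J' : J,J'\subseteq A\text{ subspaces with }JJ'=0\}.
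\]

\begin{example}
Let $M=\K^h\oplus\K^h$ and $A=\K\oplus\mm$, where $\mm=\Hom(\K^h,\K^h)$ maps the first summand to the second. Then $M$ is a faithful module of dimension $2h$, and $\dim A=h^2+1$. Thus $A$ can be much larger than $M$. On the other hand $\mm^2=0$, so $\rho(A)\leq2$.
\end{example}

\section{Sharp Irreversibility of Modules}
\label{section-modules}

The main step towards Theorem \ref{thm-modules} is to show that local modules of degree at least two are as cheap as $W$.

\begin{theorem}
\label{thm-weighting}
Let $A$ be a finite-dimensional commutative local $\K$-algebra, and let $M$ be a faithful $A$-module of dimension $n\geq2$. Then the tensor
\[
\tau_M\colon A\times M\times M^*\to\K,\qquad(a,v,\xi)\mapsto\xi(av),
\]
has a weighting of cost at most $3n/2$.
\end{theorem}

We first bound $\rho(A)$, and then construct a filtration of $A$ of cost $\rho(A)/2$. Both steps use a classical lemma that goes back to Flanders \cite{Flanders}.

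\begin{lemma}
\label{lemma-max-rank}
Let $\mathcal{L}$ be a linear space of linear maps $U\to U'$, and let $\phi\in\mathcal{L}$ have maximal rank. Then $\psi(\ker\phi)\subseteq\im\phi$ for every $\psi\in\mathcal{L}$.
\end{lemma}

\begin{proof}
Let $\phi v_1,\ldots,\phi v_r$ be a basis of $\im\phi$. Suppose that $\phi v=0$ and $\psi v\notin\im\phi$. The vectors $(\phi+\lambda\psi)v_1,\ldots,(\phi+\lambda\psi)v_r,\psi v$ are independent for $\lambda=0$, hence also for some $\lambda\neq0$. Since $\psi v=\lambda^{-1}(\phi+\lambda\psi)v$, the map $\phi+\lambda\psi$ has rank larger than $r$, a contradiction.
\end{proof}

We need the following description of non-commutative rank; see Fortin and Reutenauer \cite{FR} and Ivanyos, Qiao and Subrahmanyam \cite[Theorem 1.5]{IQS}.

\begin{theorem}[\cite{FR,IQS}]
\label{thm-ncrank}
Let $\mathcal{B}$ be a linear space of bilinear forms on a finite-dimensional space $U$ over an infinite field. Let $\rho$ be the minimum of $\codim J+\codim J'$ over all subspaces $J,J'\subseteq U$ such that every form in $\mathcal{B}$ vanishes on $J\times J'$. Then there are $d\geq1$ and $\beta_{ij}\in\mathcal{B}$, $1\leq i,j\leq d$, such that the form $((a_i),(b_j))\mapsto\sum_{i,j}\beta_{ij}(a_i,b_j)$ on $U^d$ has rank $d\rho$.
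\end{theorem}

Luo, Song and Zeng \cite{LSZ} bound the rank of a single form $(a,b)\mapsto\lambda(ab)$ by the dimension of a faithful module, using a square-zero ideal and tensor powers. The next proof applies the same two steps to matrices of such forms.

\begin{lemma}
\label{lemma-rho}
If a commutative unital algebra $A$ has a faithful module $M$ of dimension $n$, then $\rho(A)\leq n$.
\end{lemma}

\begin{proof}
Choose $v\in M$ with $\dim Av$ maximal, and let $I=\{a\in A: av=0\}$. Then $\codim I=\dim Av\leq n$. Lemma \ref{lemma-max-rank}, applied to the maps $a\mapsto aw$ for $w\in M$, gives $IM\subseteq Av$. By commutativity $I^2M\subseteq AIv=0$, and so $I^2=0$. The module $M^{\otimes\ell}$ is faithful over $A^{\otimes\ell}$. Hence the same argument gives an ideal $I_\ell\subseteq A^{\otimes\ell}$ with $I_\ell^2=0$ and $\codim I_\ell\leq n^\ell$.

Apply Theorem \ref{thm-ncrank} to the forms $(a,b)\mapsto\lambda(ab)$ with $\lambda\in A^*$. We obtain a form $\Phi=\sum_{i,j}\lambda_{ij}(a_ib_j)$ on $A\otimes\K^d$ of rank $d\rho(A)$. Its Kronecker power $\Phi^{\otimes\ell}$ is a form on $A^{\otimes\ell}\otimes\K^{d^\ell}$. Each of its blocks is the product in $A^{\otimes\ell}$ followed by a linear functional. Therefore $\Phi^{\otimes\ell}$ vanishes when both arguments lie in $I_\ell\otimes\K^{d^\ell}$, a subspace of codimension at most $(dn)^\ell$. It follows that
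\[
(d\rho(A))^\ell=\operatorname{rank}\Phi^{\otimes\ell}\leq2(dn)^\ell .
\]
We take $\ell$-th roots and let $\ell\to\infty$.
\end{proof}

\begin{proposition}
\label{prop-filtration}
Let $A\neq\K$ be a finite-dimensional commutative local algebra. There is a filtration $(A^a)$ of $A$ such that, with $A^a=0$ for $a>1$,
\[
A^aA^c\subseteq A^{a+c}\quad\text{for all }a,c\geq0,\qquad\text{and}\qquad\int_0^1\codim A^a\,da=\frac{\rho(A)}{2}.
\]
\end{proposition}

\begin{proof}
Let $\mm\neq0$ be the maximal ideal. Choose $J,J'$ attaining $\rho(A)$. By minimality they are ideals, since $(AJ)(AJ')=0$. Put $J_0=J\cap J'$ and $J_1=J+J'$. Then
\[
J_0\subseteq J_1,\qquad J_0J_1=0,\qquad\codim J_0+\codim J_1=\rho(A).
\]
Let $H=J_1/J_0$, and choose $x\in\mm$ acting on $H$ with maximal rank. This action is nilpotent, so $H$ has a Jordan basis made of chains $e,xe,\ldots,x^{p-1}e$ with $x^pe=0$. We build a weighted basis of $A$ from three parts:
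\begin{itemize}
\item a basis of $J_0$, with weight $1$;
\item lifts of the Jordan basis to $J_1$, where $x^ie$ has weight $i/(p-1)$ in a chain of length $p\geq2$, and weight $1/2$ in a chain of length $1$;
\item a basis of a complement of $J_1$, with weight $0$.
\end{itemize}
Let $(A^a)$ be the corresponding filtration.

\emph{Step 1: a product of two or three basis vectors of total weight larger than $1$ is zero.}
Discard the factors of weight $0$. At least two factors remain, and they all lie in $J_1$. Since $J_0J_1=0$, their product depends only on their classes in $H$. So we may assume that these classes are Jordan basis vectors $x^{i_\nu}e_\nu$, from chains of lengths $p_\nu$. Using the same letters for lifts, the product is $x^{\sum i_\nu}\prod e_\nu$. Let $p=\min p_\nu$. If $\sum i_\nu\geq p$, the product is zero, because $x^pe_\nu\in J_0$ for a shortest chain.

Assume now that $\sum i_\nu\leq p-1$. If $p\geq2$, the total weight is at most $\sum i_\nu/(p-1)\leq1$, which is excluded. So $p=1$ and all $i_\nu=0$. The weights are positive, so every factor comes from a chain of length $1$ and has weight $1/2$. Hence there are three factors $e_1,e_2,e_3\in J_1$, and $xe_\nu\in J_0$ for each of them.

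We claim that $e_1\in\mm$. Otherwise $e_1$ is a unit, so $J_1=A$, $J_0=0$ and $H=A$. Then $xe_1=0$ gives $x=0$, and the choice of $x$ gives $\mm=0$, a contradiction.

Apply Lemma \ref{lemma-max-rank} to the action of $\mm$ on $H$. The class of $e_2$ lies in the kernel of $x$, and $e_1\in\mm$. So $e_1e_2\in xh+J_0$ for some $h\in J_1$. Therefore
\[
e_1e_2e_3=h\,(xe_3)\in J_1J_0=0 .
\]

\emph{Step 2: duality.}
Let $a\in(0,1)$ be different from all weights. Both $A^a$ and $A^{1-a}$ lie between $J_0$ and $J_1$. In each Jordan chain the weights are symmetric under $u\mapsto1-u$. Thus $\dim A^a/J_0+\dim A^{1-a}/J_0=\dim H$, or equivalently
\begin{equation}
\label{eq-duality}
\codim A^a+\codim A^{1-a}=\rho(A).
\end{equation}
Integrating over $a$ gives the second assertion of the proposition. The basis vectors in $A^a$ have weight strictly larger than $a$, so Step 1 gives $A^aA^{1-a}=0$. By \eqref{eq-duality} and the minimality of $\rho(A)$, no larger subspace annihilates $A^{1-a}$. Hence
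\begin{equation}
\label{eq-annihilator}
A^a=\Ann(A^{1-a}).
\end{equation}

\emph{Step 3: multiplicativity.}
Let $b,b'$ be basis vectors and $s=u(b)+u(b')$. We must show that $bb'\in A^s$. This is trivial for $s=0$, and it follows from Step 1 for $s>1$. For $0<s\leq1$ choose $a\in(0,s)$ such that $[a,s)$ contains no weight. Then $A^a=A^s$. Since $s+(1-a)>1$, Step 1 gives $bb'A^{1-a}=0$. By \eqref{eq-annihilator} we get $bb'\in A^a=A^s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-weighting}]
If $A=\K$, give the bases of $A$ and $M$ weight $0$ and the basis of $M^*$ weight $1$. The cost is $1+n\leq3n/2$.

Otherwise take the filtration from Proposition \ref{prop-filtration} and put $M^c=A^cM$. This is a filtration of $M$, with $M^c=0$ for $c>1$ and $A^aM^c\subseteq M^{a+c}$. Choose weighted bases of $A$ and $M$ for these filtrations. In the dual basis of $M^*$, give $w^*$ the weight $1-u(w)$. If $w^*(bv)\neq0$ for basis vectors $b\in A$ and $v,w\in M$, then $u(w)\geq u(b)+u(v)$. So we have a weighting.

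The bases of $M$ and $M^*$ together contribute exactly $n$ to the cost. By \eqref{eq-integral} and Lemma \ref{lemma-rho}, the basis of $A$ contributes $\rho(A)/2\leq n/2$.
\end{proof}

It remains to pass from weightings to slice rank. We first check that weightings behave well under restriction.

\begin{lemma}
\label{lemma-restriction}
Let $t\leq t'$, and fix a weighting of $t'$. Then $t$ has a weighting such that, in each factor and for each $a<1$, it has at most as many basis vectors of weight $a$ as $t'$ has. In particular its cost is not larger.
\end{lemma}

\begin{proof}
Let $\phi_i\colon X_i\to Y_i$ give the restriction, and let $(Y_i^a)$ be the filtrations of the given weighting. The filtrations $X_i^a=\phi_i^{-1}(Y_i^a)$ satisfy the vanishing condition for $t$. For $a<1$, the map $\phi_i$ induces an injection
\[
X_i^a\Big/\bigcup_{c>a}X_i^c\ \longrightarrow\ Y_i^a\Big/\bigcup_{c>a}Y_i^c .
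\]
The dimensions of these quotients are the numbers of basis vectors of weight $a$.
\end{proof}

The last paragraph of the next proof is the standard count behind support functionals and the slice rank method \cite{Str91,TS}.

\begin{proposition}
\label{prop-slice}
Let $t\leq\unit{k}\oplus t'$, where $t'$ has a weighting of cost at most $3m/2$. If $N(t)\leq k+m$, then $\aSR(t)\leq k+\kappa m$.
\end{proposition}

\begin{proof}
We may assume that $t$ is non-zero and concise, so that $\dim X_i\leq k+m$. Put $y(u)=2^{1/3-u}$ and $\mu=y(1)=2^{-2/3}$. Then $y(1/3)=1$, and convexity gives
\[
0\leq y(u)-\mu\leq\mu(1-u)\qquad\text{for }0\leq u\leq1 .
\]
Give $\unit{k}$ the weights $1/3$, and use Lemma \ref{lemma-restriction} to obtain a weighting of $t$. Let $Z_i=\sum_{b\in B_i}y(u(b))$. The function $y-\mu$ is non-negative and vanishes at $1$. So its sum over the bases of $t$ is at most its sum over the bases of $\unit{k}\oplus t'$. Therefore
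\[
Z_1+Z_2+Z_3\leq3(k+m)\mu+3k(1-\mu)+\tfrac32m\mu=3(k+\kappa m).
\]
By the inequality of arithmetic and geometric means, $Z=(Z_1Z_2Z_3)^{1/3}\leq k+\kappa m$.

For $b\in B_i$ put $y_i(b)=(Z/Z_i)\,y(u(b))$. Each function $y_i$ has sum $Z$, and $y_1(b_1)y_2(b_2)y_3(b_3)\geq1$ whenever $t(b_1,b_2,b_3)\neq0$. Extend $y_i$ multiplicatively to the basis $B_i^\ell$ of $X_i^{\otimes\ell}$. Its sum becomes $Z^\ell$, so at most $Z^\ell$ vectors of this basis have $y_i\geq1$. Every triple in the support of $t^{\otimes\ell}$ contains such a vector in at least one factor. Grouping the support by these vectors gives $SR(t^{\otimes\ell})\leq3Z^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-modules}]
Let $M_j$ be the local summands of $M$, and let $A_j$ be the corresponding algebras. The map $S_{\leq1}\to\prod_jA_j$ shows that $\sigma_M\leq\bigoplus_j\tau_{M_j}$. The summands of degree one contribute $\unit{k}$. By Theorem \ref{thm-weighting}, the direct sum of the others has a weighting of cost at most $3(n-k)/2$. Since $N(\sigma_M)=n$, Proposition \ref{prop-slice} gives the upper bound.

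Now let $n-k=2h$ and $A=\K^k\times(\K[x]/(x^2))^h$. Choose a basis $1,g_1,\ldots,g_{n-1}$ of $A$, and let $x_i$ act on $M=A$ as $g_i$. Then $M$ has $k$ local summands of degree one, and $\sigma_M\simeq\unit{k}\oplus W^{\oplus h}$. Strassen proved that $\aQ(W)=3/2^{2/3}=2\kappa$ \cite{Str91}; see also \cite{CGZ23}. So for $0<q<2\kappa$ there is $c>0$ with $Q(W^{\otimes j})\geq cq^j$ for all $j\geq0$. Subrank is superadditive under direct sums, hence
\[
Q(\sigma_M^{\otimes\ell})\geq\sum_{j=0}^\ell\binom{\ell}{j}k^{\ell-j}h^j\,cq^j=c\,(k+hq)^\ell .
\]
Letting $q\to2\kappa$ we get $\aQ(\sigma_M)\geq k+\kappa(n-k)$, which matches the upper bound.
\end{proof}

\begin{remark}
If $n-k\geq3$ is odd, replace one factor $\K[x]/(x^2)$ by $\K[x]/(x^3)$, whose asymptotic subrank is $2.7551\ldots$ \cite{Str91}. Since $3\kappa=2.8348\ldots$, the bound of Theorem \ref{thm-modules} is then attained up to an additive error below $0.08$.
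\end{remark}

\section{Minimal border rank}
\label{section-border}

Without a genericity assumption, a tensor of minimal border rank need not come from a module. We therefore build the weighting directly from a border decomposition. The tool is the Smith normal form over $\cO=\K[[\eps]]$. The related Cartan--Iwahori decomposition is used to study degenerations of tensors in \cite{BCDR}.

\begin{proposition}
\label{prop-diverging}
If $t$ has a border decomposition of length $m$ in which every term diverges, then $t$ has a weighting with rational weights and cost at most $3m/2$.
\end{proposition}

\begin{proof}
We use the notation of \eqref{eq-border}, with all $d_j>0$. For $a\in[0,1]$ put
\[
L_i^a=\{\xi\in X_i[[\eps]] : \ord_\eps\xi(v_{ij})\geq ad_j\text{ for }j=1,\ldots,m\},
\]
and let $X_i^a\subseteq X_i$ be the space of constant terms of elements of $L_i^a$. This space depends only on the integers $\lceil ad_j\rceil$. Hence $(X_i^a)$ is a filtration, and its weights are rational.

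Let $\xi_i\in L_i^{a_i}$ with $a_1+a_2+a_3>1$. On $(\xi_1,\xi_2,\xi_3)$ the $j$-th term of \eqref{eq-border} has order at least $(a_1+a_2+a_3-1)d_j>0$. So $t$ vanishes on the constant terms of the $\xi_i$, and the filtrations give a weighting.

We claim that, if $a\in(0,1)$ and none of the numbers $ad_j$ is an integer, then
\begin{equation}
\label{eq-pair}
\codim X_1^a+\codim X_2^{1-a}\leq m .
\end{equation}
Put $\alpha_j=\lceil ad_j\rceil$ and $\beta_j=\lceil(1-a)d_j\rceil$, so that $\alpha_j+\beta_j=d_j+1$. Define $\cO$-linear maps from $X_1[[\eps]]$ and $X_2[[\eps]]$ to $\K((\eps))^m$ by
\[
P\xi=\bigl(\eps^{-\alpha_j}\xi(v_{1j})\bigr)_j,\qquad P'\eta=\bigl(\eps^{-\beta_j}\eta(v_{2j})\bigr)_j .
\]
Then $L_1^a=P^{-1}(\cO^m)$ and $L_2^{1-a}=(P')^{-1}(\cO^m)$.

By the Smith normal form there are bases $(\xi_s)$ of $X_1[[\eps]]$ and $(f_s)$ of $\cO^m$ such that each $P\xi_s$ is either zero or $\eps^{e_s}f_s$ with $e_s\in\mathbb{Z}$. Number them so that the indices with $e_s<0$ are $1,\ldots,p$. The space $X_1^a$ is spanned by the constant terms of the $\xi_s$ with $s>p$. So $\codim X_1^a=p$, and the image of $P$ contains $\eps^{-1}f_1,\ldots,\eps^{-1}f_p$. In the same way, with $q=\codim X_2^{1-a}$, the image of $P'$ contains $\eps^{-1}f_1',\ldots,\eps^{-1}f_q'$, where $f_1',\ldots,f_q'$ are part of a basis of $\cO^m$.

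Choose $\zeta\in X_3$ that is non-zero on the constant term of every $v_{3j}$. This is possible because $\K$ is infinite. The elements $\zeta(v_{3j})$ are units of $\cO$. Hence the form
\[
\Psi(z,z')=\sum_{j=1}^m\zeta(v_{3j})\,z_jz_j'
\]
on $\cO^m$ is non-degenerate modulo $\eps$. Extend it to $\K((\eps))^m$. By \eqref{eq-border}, for all $\xi$ and $\eta$,
\[
\eps\,\Psi(P\xi,P'\eta)=\sum_{j=1}^m\eps^{-d_j}\xi(v_{1j})\,\eta(v_{2j})\,\zeta(v_{3j})\in\cO .
\]
Taking $P\xi=\eps^{-1}f_s$ and $P'\eta=\eps^{-1}f'_{s'}$, we get $\Psi(f_s,f'_{s'})\in\eps\cO$ for $s\leq p$ and $s'\leq q$. Modulo $\eps$ we have found orthogonal subspaces of $\K^m$ of dimensions $p$ and $q$. Thus $p+q\leq m$, which is \eqref{eq-pair}.

Let $C_i$ be the contribution of $X_i$ to the cost. Only finitely many values of $a$ were excluded, so \eqref{eq-integral} and \eqref{eq-pair} give $C_1+C_2\leq m$. By symmetry also $C_1+C_3\leq m$ and $C_2+C_3\leq m$. Adding the three inequalities finishes the proof.
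\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-border}]
The bounded terms add up to $t''+O(\eps)$, where $R(t'')\leq k$. The diverging terms then form a border decomposition of $t'=t-t''$. Hence
\begin{equation}
\label{eq-split}
t\leq\unit{k}\oplus t',\qquad N(t')\leq m,\qquad N(t)\leq k+m .
\end{equation}
Propositions \ref{prop-diverging} and \ref{prop-slice} give the first assertion.

For the second, take a border decomposition of length $n$, and let $k'$ be the number of its bounded terms. By \eqref{eq-split}, $t$ is a restriction of $\unit{k'}\oplus t_1$ for some $t_1\in\cube{n-k'}$. Since $t$ is concise, the three maps $\K^n\to\K^n$ giving this restriction are injective. So $t\simeq\unit{k'}\oplus t_1$, and thus $k'\leq k$. As $\kappa<1$, we obtain $\aSR(t)\leq k'+\kappa(n-k')\leq k+\kappa(n-k)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-barrier}]
In case (a), let $m$ be the total degree of the local summands of degree at least two. Then $m\geq2$, because the module is not semisimple. In case (b), let $m$ be the number of diverging terms in a border decomposition of length $n$. Then $m\neq0$ because $R(t)>n$, and $m\neq1$ because a single pole cannot cancel. In both cases Theorems \ref{thm-modules} and \ref{thm-border} give
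\[
\aSR(t)\leq n-(1-\kappa)m\leq n-\gamma .
\]
Since $\aR(t)\geq N(t)=n$ and $\aQ(t)\leq\aSR(t)$, the bound on $i(t)$ follows. The statement about $\omega$ follows from
\[
2i(t)\geq\frac{2\ln n}{\ln(n-\gamma)}>2+\frac{2\gamma}{n\ln n}.
\]

Let $t_*=\unit{n-2}\oplus W$. By the proof of Theorem \ref{thm-modules}, it belongs to class (a) and $\aQ(t_*)=\aSR(t_*)=n-\gamma$. It is concise and, by Example \ref{example-W}, has border rank $n$. So $\aR(t_*)=n$, and both inequalities are equalities. Its rank is larger than $n$, since a concise tensor of rank $n$ in $\cube{n}$ is isomorphic to $\unit{n}$. Hence it also belongs to class (b).

Conversely, equality in either inequality forces $\aSR(t)=n-\gamma$, and therefore $m=2$. Then $t\leq\unit{n-2}\oplus t_1$ for some $t_1\in\cube{2}$. In case (b) this is \eqref{eq-split}. In case (a) it holds because a commutative subalgebra of $\End(\K^2)$ has dimension at most two. Since $\aSR(t)>n-1$, the tensor $t$ is concise. As in the previous proof, $t\simeq\unit{n-2}\oplus t_1$, and $t_1$ is concise. Up to isomorphism, the only concise tensors in $\cube{2}$ are $\unit{2}$ and $W$. The first is excluded because $\aSR(t)<n$.
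\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-stable}]
Suppose that the decomposition has $m$ diverging terms. By \eqref{eq-split}, Proposition \ref{prop-diverging} and Lemma \ref{lemma-restriction}, the tensor $t$ has a weighting with rational weights and cost
\[
C\leq2(r-m)+\tfrac32m=2r-\tfrac12m .
\]
Let $\bar u_i$ be the mean weight on $B_i$, so that $\bar u_1+\bar u_2+\bar u_3=3-C/n$. The numbers $\bar u_i-u(b)$, $b\in B_i$, add up to zero for each $i$. After clearing denominators they are the exponents of a one-parameter subgroup of $SL(V_1)\times SL(V_2)\times SL(V_3)$. If $C<2n$, then
\[
\sum_{i=1}^3\bigl(\bar u_i-u(b_i)\bigr)\geq2-C/n>0
\]
on the support of $t$, so this subgroup drives $t$ to zero. As $t$ is not unstable, we conclude that $2n\leq C\leq2r-m/2$. This is the inequality $m\leq4(r-n)$. For $r=n$ it says that no term diverges, and so $R(t)\leq n$.
\end{proof}

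\end{document}
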